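# Self-Sustained Triggering Can Stabilize Saddle Points and Maxima in Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article asks which stationary points can attract the event-triggered distributed proportional–integral algorithm with exponentially decaying thresholds. With continuous communication, a point of negative curvature attracts only a null set of initial states. We show that the trigger can reverse this. Take a connected undirected graph with an agent that is not linked to all others with equal weights. Take also any smooth global cost, any nondegenerate saddle point, and any decay rate for that agent's threshold. The global cost can then be split into smooth local costs for which an open set of initial states converges exponentially to the saddle point. This holds for all large gains along a curve inside the known convergence region, provided that the agent's threshold is small and sufficiently dominates the others. For small enough decay rates, the same holds at every nondegenerate local maximum whose Hessian is not a multiple of the identity. The attraction survives perturbation of the local Hessians, and no agent stops broadcasting. Its cause is an oscillation, sustained by the trigger, that acts as a stabilizing feedback on the network average.**

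***Index Terms*—Averaging, distributed nonconvex optimization, event-triggered communication, limit cycle, saddle point.**

## I. Introduction

Distributed proportional–integral (PI) algorithms let a network minimize a sum of private costs by exchanging states with neighbors [1], [2]. Event triggering replaces the continuous exchange by occasional broadcasts. Xu et al. [3] analyzed a continuous-time PI algorithm in which an agent broadcasts when its state has moved by more than an exponentially decaying threshold. For smooth nonconvex costs and suitable gains, they proved that the disagreement and the gradient of the global cost tend to zero. Convergence guarantees for discrete-time event-triggered methods with nonconvex costs appear in [4], [5], and [6].

A vanishing gradient does not distinguish a minimum from a saddle point. With exact information, this is harmless for almost every initial state: gradient descent avoids strict saddle points [7], as do, under suitable assumptions, primal–dual and other distributed gradient methods [8], [9]. Saddle points can also be escaped under compressed or quantized communication, with the help of noise [10], [11]. Since the triggering errors in [3] decay exponentially, one would expect avoidance there too.

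However, exponential thresholds have a special property. Near a stationary point, measuring the state in units of the threshold gives an autonomous hybrid system. Every bounded attractor of that system corresponds to convergence at the rate of the threshold. This raises the question of whether the trigger can create such an attractor at an unstable point. We show that it can. Our contributions are as follows.

1) For networks of at least three agents with large gains and one dominant threshold, we derive a reduced system whose dimension is twice that of the decision variable. Any exponentially stable equilibrium of this system, in a specified parameter range, makes the stationary point attract an open set.

2) If the dominant agent is not linked to all others with equal weights, we construct such an equilibrium by choosing how the global cost is split. The construction covers every nondegenerate saddle point at every threshold decay rate. It covers nondegenerate local maxima with nonscalar Hessian at small decay rates.

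To the best of our knowledge, the stability of nonminimizing points under the algorithm of [3] has not been studied. Attraction to nonminimizers is known for stochastic gradient descent with specially chosen noise [12] and for stochastic subgradient methods on nonsmooth costs [13], [14]. Here the algorithm is deterministic, the costs may be analytic, and the gains satisfy the conditions of [3]. Limit cycles in relay and event-based loops are classical [15], [16], and our averaging lemma is a discrete form of Malkin's bifurcation method [17]. What is new is that the direction and duty cycle of such a cycle can stabilize the optimization dynamics.

Section II formulates the problem, and Section III states the results. Section IV works out an example, and Section V concludes. The proofs are in the Appendix.

*Notation:* $\mathbf 1$ is an all-ones vector, and $\|\cdot\|$ is the Euclidean or spectral norm. Matrices and vectors indexed by agents act blockwise on stacked vectors; for example, $y^TY=\sum_j y_jY_j\in\mathbb R^p$. A scalar added to a matrix stands for that multiple of the identity. The mean of a periodic function is $\langle\cdot\rangle$, and a prime denotes $d/d\theta$. A matrix or polynomial is Hurwitz if its eigenvalues or roots have negative real parts.

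## II. Problem Formulation and Motivation

Consider $n$ agents on an undirected graph with weights $a_{ij}\ge0$ and Laplacian $L$. They seek to solve

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

*Assumption 1:* The graph is connected.

*Assumption 2:* Each $f_i$ is $C^2$ and has a Lipschitz gradient.

The algorithm of [3], with gains $\alpha,\beta>0$, is

$$\dot x_i=-\alpha\sum_jL_{ij}\hat x_j-\beta v_i-\nabla f_i(x_i),\qquad \dot v_i=\beta\sum_jL_{ij}\hat x_j.\tag{2}$$

Here $\hat x_i(t)=x_i(t_k^i)$ on $[t_k^i,t_{k+1}^i)$, with $t_1^i=0$ and

$$t_{k+1}^i=\inf\{t>t_k^i:\ \|x_i(t)-x_i(t_k^i)\|>a_ie^{-b_it}\},\qquad a_i,b_i>0.\tag{3}$$

Initial states range over the subspace $\sum_iv_i(0)=0$, and the words "open" and "null" refer to this subspace. On a bounded time interval, $\dot x$ is bounded and the thresholds are bounded away from zero. Hence solutions exist for all $t\ge0$ and have no Zeno behavior.

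The following baseline is proved by standard arguments, as in [7] and [8].

*Proposition 1:* Let Assumptions 1 and 2 hold, and let $\alpha,\beta>0$. Suppose that $\nabla f(x^\circ)=0$ and that $\nabla^2f(x^\circ)$ has a negative eigenvalue.

1) With continuous communication ($\hat x=x$), the initial states from which all $x_i$ converge to $x^\circ$ form a null set.

2) If all agents broadcast simultaneously with any fixed period, the linearized sampled system at $x^\circ$ has a real eigenvalue larger than one.

*Proof:* See Appendix D. ■

Thus, neither the PI structure nor uniform sampling can stabilize such a point.

## III. Main Results

We first define the behavior to be established.

*Definition 1:* Fix the graph, the costs, the gains, and $b>0$. A stationary point $x^\circ$ of $f$ is a *trap with rate $b$* if there is $\delta>0$ with the following property. Whenever

$$b_1=b,\quad a_1\le\delta,\qquad b_j\ge b,\quad a_j\le\delta a_1(1+b_j-b)\quad(j\ge2),\tag{4}$$

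there is a nonempty open set of initial states from which:

1) for some constant $C$, all $i$, and all $t\ge0$,
$$\|x_i(t)-x^\circ\|+\|\beta v_i(t)+\nabla f_i(x^\circ)\|\le Ca_1e^{-bt};\tag{5}$$

2) every agent broadcasts infinitely often, and the inter-event times of agent 1 are bounded above and away from zero.

Condition (4) says that agent 1 has the dominant threshold. It allows equal rates with smaller amplitudes $a_j$, and equal amplitudes with faster rates $b_j$.

For $n\ge3$, Appendix A defines analytic functions $g,N,\omega_1,\dots,\omega_n$ of $\theta\in(0,1)$ and an open interval $\mathcal I\ni1/2$. These depend only on the graph. Given symmetric $p\times p$ matrices $H_i$, put

$$H=\sum_iH_i,\qquad B=H_1-b,\qquad \Omega(\theta)=\sum_i\omega_i(\theta)H_i.$$

The *reduced system* has state $c\in\mathbb R^p$, a unit vector $u\in\mathbb R^p$, and $\theta\in\mathcal I$. With $V=\dot c-bc$, it reads

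$$\dot\theta=u^TV,\tag{6a}$$
$$N\dot u=(I-uu^T)(gV+\Omega u),\tag{6b}$$
$$nV+\tfrac{d}{dt}(gu)=-Hc-gBu.\tag{6c}$$

On $\mathcal I$ we have $n+g'>0$ and $N>0$, so (6) determines $(\dot c,\dot u,\dot\theta)$.

*Theorem 1:* Let Assumption 1 hold, $n\ge3$, and $b>0$. Suppose that (6) has an equilibrium with Hurwitz linearization. Then, for every $\gamma>b$, there are $\alpha_0,\delta_0>0$ with the following property. If $\alpha\ge\alpha_0$, $\beta=\sqrt{\gamma\alpha}$, and Assumption 2 holds, then every stationary point $x^\circ$ of $f$ with $\max_i\|\nabla^2f_i(x^\circ)-H_i\|\le\delta_0$ is a trap with rate $b$.

*Proof:* See Appendix B. ■

*Remark 1:* In units of its threshold, agent 1 broadcasts two values in turn, one unit apart in direction $u$, with duty cycle $\theta$. The other agents oscillate about $c$, whereas agent 1 oscillates about $c+gu$. This offset exerts the force $-gBu$ in (6c). The motion of $c$ changes $u$ and $\theta$ in return, which closes a feedback loop. The inter-event times of agent 1 are of order $1/\alpha$, so the trap is not caused by infrequent communication.

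To construct stable equilibria of (6), we use one more assumption.

*Assumption 3:* The weights $a_{12},\dots,a_{1n}$ are not all equal.

This implies $n\ge3$. It holds, for instance, when agent 1 is not adjacent to everyone. Every connected graph with $n\ge3$, except a uniformly weighted complete graph, satisfies it after relabeling.

*Theorem 2:* Let Assumptions 1 and 3 hold, and let $b>0$. Let $f$ be $C^2$ with Lipschitz gradient, and let $\nabla f(x^\circ)=0$. Suppose that $\nabla^2f(x^\circ)$ is nonsingular and has two distinct eigenvalues with

$$\mu_1\mu_2<0\qquad\text{or}\qquad\mu_1\mu_2\ge b^2.\tag{7}$$

Then there are symmetric matrices $H_i$ with average $\nabla^2f(x^\circ)$ for which (6) has an equilibrium with Hurwitz linearization. Define the local costs

$$f_i(x)=f(x)+\tfrac12(x-x^\circ)^T\big(H_i-\nabla^2f(x^\circ)\big)(x-x^\circ),\tag{8}$$

whose average is $f$. For every $\gamma>\max\{1,b\}$ and all sufficiently large $\alpha$, the gains $\alpha$ and $\beta=\sqrt{\gamma\alpha}$ satisfy the gain conditions of [3, Th. 1], and $x^\circ$ is a trap with rate $b$.

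*Proof:* See Appendix C. ■

*Remark 2:* The first case of (7) covers saddle points of every index, however large $b$ is. The second covers local maxima. By Theorem 1, the trap persists for all nearby local Hessians. Adding linear terms with zero sum to the $f_i$ only translates $v$. Such terms can therefore be chosen so that an open set of $x(0)$ is trapped under the usual initialization $v(0)=0$.

*Remark 3:* These are worst-case results. The matrices $H_i$ depend on $b$ and may be far apart, and the constants $\alpha_0$ and $\delta$ are not explicit. The open set that we construct is a ball of radius proportional to $a_1$. Theorem 2 does not cover identical thresholds, uniformly weighted complete graphs, or Hessians that are multiples of the identity. In particular, it does not cover $p=1$.

## IV. Example

We verify the hypothesis of Theorem 1 by direct calculation, without simulation. Take three agents with $a_{12}=\ln2$, $a_{13}=\ln5$, and $a_{23}=0$. Let $b=1$ and

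$$f(x)=\cos x^{(1)}+\cos x^{(2)}+\cos(x^{(1)}-x^{(2)}).$$

The origin is a global maximizer of $f$. At $\theta=1/2$, the formulas of Appendix A give $T=2$, $g=0$, and

$$g'=\tfrac43\ln2+\tfrac5{12}\ln5-3\approx-1.4052,$$
$$(\omega_1,\omega_2,\omega_3)\approx(-0.05244,\,-0.00868,\,-0.02533).$$

Put $h=(29\omega_3-32\omega_1)/(\omega_2-\omega_3)\approx56.6$, and use (8) with

$$H_1=\begin{bmatrix}-10&32\\32&0\end{bmatrix},\quad H_2=\begin{bmatrix}0&h\\h&0\end{bmatrix},\quad H_3=\begin{bmatrix}4&-29-h\\-29-h&-6\end{bmatrix}.$$

Then $\Omega_{12}=0$, so $c=0$, $u=(1,0)^T$, $\theta=1/2$ is an equilibrium of (6). Its linearization is block triangular. The block for $u$ has the eigenvalue $10(\omega_1-\omega_3)/N<0$. The other three eigenvalues are the roots of

$$3\lambda(\lambda-2)(\lambda-4)+g'(\lambda-1)(\lambda^2-14\lambda+1)\approx1.595\lambda^3+3.078\lambda^2+2.922\lambda+1.405.$$

This cubic is Hurwitz, since $3.078\cdot2.922>1.595\cdot1.405$. Hence, for $\beta^2=2\alpha$, large $\alpha$, and thresholds as in (4), an open set of initial states converges to the global maximizer at rate $e^{-t}$.

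## V. Conclusion

Exponentially small triggering errors preserve first-order stationarity, but they need not preserve the instability of saddle points and maxima. On the graphs of Assumption 3, and with one dominant threshold, every nondegenerate saddle point becomes attracting for a suitable splitting of the cost. It remains open whether traps occur with identical thresholds or with scalar decisions.

## Appendix

### A. Proof Preparation

Throughout this section, Assumption 1 holds and $n\ge3$.

**1) Rescaling.** Let $H_i=\nabla^2f_i(x^\circ)$ and $\mathbf H=\operatorname{diag}(H_1,\dots,H_n)$. Put $K=I-\mathbf1\mathbf1^T/n$, $\gamma=\beta^2/\alpha$, $\varepsilon=1/\alpha$, $\tau=\alpha t$, and

$$X_i=\frac{e^{bt}}{a_1}(x_i-x^\circ),\quad s=\frac{e^{bt}}{a_1}(\hat x_1-x^\circ),\quad W_i=\frac{e^{bt}}{a_1}\big(\beta v_i+\nabla f_i(x^\circ)\big).$$

Let $Y=(X_2,\dots,X_n)$, $S=\sum_iX_i$, and $Z=W+\gamma KX$, so that $\sum_iZ_i=0$. The *nominal system* is

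$$\begin{aligned}\partial_\tau X&=-L\begin{bmatrix}s\\Y\end{bmatrix}+\varepsilon R,\qquad R=(b-\mathbf H+\gamma K)X-Z,\\ \partial_\tau s&=\varepsilon bs,\\ \partial_\tau Z&=\varepsilon\big[(b-\gamma)Z+\gamma K(\gamma-\mathbf H)X\big],\end{aligned}\tag{9}$$

with the reset $s\leftarrow X_1$ when $\|X_1-s\|=1$.

The algorithm (2), (3) is (9) with $-LE-\varepsilon r$ added to $\partial_\tau X$ and $-\varepsilon\gamma Kr$ added to $\partial_\tau Z$. Here $E_1=0$ and

$$\|E_j\|\le\frac{a_j}{a_1}e^{-(b_j-b)t},\qquad r_i=\frac{e^{bt}}{a_1}\big[\nabla f_i(x_i)-\nabla f_i(x^\circ)-H_i(x_i-x^\circ)\big].\tag{10}$$

Let $\Lambda\succ0$ be $L$ with its first row and column deleted. At $\varepsilon=0$, $S$ and $Z$ are constant, and

$$\partial_\tau Y=-\Lambda(Y-\mathbf1s),\qquad X_1=S-\mathbf1^TY.$$

**2) Periodic solutions at $\varepsilon=0$.** Let $\eta_1<\eta_2<\cdots$ be the distinct eigenvalues of $\Lambda$, with eigenprojections $\Pi_k$. Put $w_k=\|\Pi_k\mathbf1\|^2$, so that $\sum_kw_k=n-1$. For $\theta\in(0,1)$ and $T>0$, set

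$$T_+=\theta T,\quad T_-=(1-\theta)T,\quad P=e^{-\Lambda T_+},\quad Q=e^{-\Lambda T_-}.$$

Define $T=T(\theta)$ by

$$\mathbf1^T(I-P)(I-Q)(I-PQ)^{-1}\mathbf1=\sum_k\frac{2w_k}{\coth(\eta_kT_+/2)+\coth(\eta_kT_-/2)}=1.\tag{11}$$

As $T$ grows, the sum increases with positive derivative from $0$ to $n-1>1$. Thus $T(\theta)$ is unique and analytic, and $T(\theta)=T(1-\theta)$.

Let $q$ be the $T$-periodic function equal to $1-\theta$ on $[0,T_+)$ and to $-\theta$ on $[T_+,T)$. Let $y=(y_2,\dots,y_n)$ be the periodic solution of $\partial_\tau y=-\Lambda(y-\mathbf1q)$. Both have mean zero. With $y_+=(I-Q)(I-PQ)^{-1}\mathbf1$ and $y_-=(I-P)(I-PQ)^{-1}\mathbf1$,

$$y-\mathbf1q=\begin{cases}-e^{-\Lambda\tau}y_+,&0\le\tau<T_+,\\ e^{-\Lambda(\tau-T_+)}y_-,&T_+\le\tau<T.\end{cases}\tag{12}$$

Define

$$g=n(1-\theta)-\mathbf1^Ty_+,\qquad z=g-\mathbf1^Ty.$$

Then $z(0)=1-\theta$, $z(T_+)=-\theta$, and $\langle z\rangle=g$. On the first phase, $q-z=\mathbf1^T(I-e^{-\Lambda\tau})y_+$. By (11), this increases from $0$ to $1$, and its derivative is positive. The same holds for $z-q$ on the second phase.

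Consequently, for every $c$, unit vector $u$, and constant $Z$,

$$s=c+qu,\qquad X_1=c+zu,\qquad X_j=c+y_ju\quad(j\ge2)\tag{13}$$

is a periodic solution of (9) at $\varepsilon=0$. Its resets are transversal, and $S=nc+gu$.

Write $\check y(\tau)=y(T_+-\tau)$ and $\check z(\tau)=z(T_+-\tau)$. This reflection leaves $q$ unchanged away from its jumps. Define

$$N=\theta(1-\theta)-y(0)^Ty(T_+),\qquad\omega_1=\langle qz\rangle,\qquad\omega_j=\langle\check y_jy_j\rangle\quad(j\ge2).$$

At $\theta=1/2$ we have $T'=0$, $P=Q$, $y_+=(I+P)^{-1}\mathbf1$, and $y(T_+)=-y(0)$. Hence $N>0$, and (11) gives $g=0$. Differentiating $g$ shows that, at this point,

$$\nu:=n+g'=\sum_kw_k\frac{\eta_kT/2}{\sinh(\eta_kT/2)}\in(0,n-1).\tag{14}$$

**3) The return map.** Just after a reset, $s=X_1$, so the state is $\xi=(X,Z)$. Let $\mathcal R_\varepsilon$ map this state to the state two resets later under (9). By transversality, $\mathcal R_\varepsilon$ is smooth in $(\varepsilon,\xi,H_i)$ near the solutions (13). Their initial points $\iota(\pi)$, with $\pi=(c,u,\theta,Z)$, are fixed points of $\mathcal R_0$.

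Use the coordinates $(S,d,Z)$, where $d=Y-\mathbf1s$. At $\iota(\pi)$ we have $S=nc+gu$ and $d=-y_+u$. Since $\mathbf1^Ty_+'=-\nu\ne0$, the map $\iota$ is an immersion near $\theta=1/2$.

At $\varepsilon=0$, one inter-event interval acts by

$$d\mapsto e^{-\Lambda\tau}d-\mathbf1\mathbf1^T(I-e^{-\Lambda\tau})d,\qquad\text{where }\|\mathbf1^T(I-e^{-\Lambda\tau})d\|=1.$$

At $\theta=1/2$, its derivative is the same on both phases. On components orthogonal to $u$ and along $u$, respectively, it equals

$$A_\perp=P-\mathbf1\mathbf1^T(I-P),\qquad A_\parallel=P+\frac{F\mathbf1\mathbf1^T(I-P)}{\mathbf1^TF\mathbf1},$$

where $F=\Lambda P(I+P)^{-1}$.

The matrices $F$ and $I-P$ are positive definite and commute with $P$. So $A_\perp$ and $A_\parallel$ are each similar to a symmetric rank-one perturbation of $P$. By interlacing, each has $n-2$ eigenvalues in $(0,1)$. The remaining eigenvalues are $-1$ and $1$, because $A_\perp y_+=-y_+$ and $\mathbf1^TA_\parallel=\mathbf1^T$.

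Thus $D\mathcal R_0$ has $(n-2)p$ eigenvalues in the open unit disk. This number is the codimension of the image of $\iota$. We let $\mathcal I$ be an open interval around $1/2$ on which this property persists, $N>0$, and $0<\nu<n-1$. On $\mathcal I$ we then have $g'<0$.

**4) Dependence on the agent.**

*Lemma 1:* As $\theta\to0$, $g\to1$ and every $\omega_i\to0$. Under Assumption 3, the functions $\omega_2,\dots,\omega_n$ are not all identical.

*Proof:* Define $T_*$ by $\mathbf1^T(I-e^{-\Lambda T_*})\mathbf1=1$. Equation (11) implies $T_+\ge T_*$, so $T_-\to\infty$ as $\theta\to0$. Put $\epsilon=e^{-\eta_1T_-}=\|Q\|$. Then (11) gives $T_+=T_*+O(\epsilon)$. It follows that $y_+\to\mathbf1$ and $g\to1$. Since $|z|\le1$, we also have $|\omega_1|\le2\theta(1-\theta)\to0$.

For $j\ge2$, put $d_j=y_j-q$. Then

$$T\omega_j=\theta(1-\theta)T+2\int_0^Tq\,d_j+\int_0^{T_+}\check d_jd_j+\int_{T_+}^T\check d_jd_j.$$

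By (12), $\int_0^Tq\,d_j=-\big(\Lambda^{-1}(I-P)y_+\big)_j$. This integral and the next one are smooth functions of $(T_+,Q)$, so each is a constant plus $O(\epsilon)$. Expanding in the eigenspaces of $\Lambda$, the last integral is

$$\int_0^{T_-}\big(e^{-\Lambda(T_--\tau)}y_-\big)_j\big(e^{-\Lambda\tau}y_-\big)_j\,d\tau=(\Pi_1y_-)_j^2\,T_-\epsilon+O(\epsilon).$$

Therefore, for some constants $C_j$,

$$T\omega_j=\theta(1-\theta)T+C_j+(1-e^{-\eta_1T_*})^2(\Pi_1\mathbf1)_j^2\,T_-\epsilon+O(\epsilon).$$

The right side is bounded, so $\omega_j\to0$.

Suppose that all $\omega_j$ coincide. Then $(\Pi_1\mathbf1)_j^2$ does not depend on $j$. The nonzero matrix $\Pi_1=\lim_{\tau\to\infty}e^{(\eta_1-\Lambda)\tau}$ is entrywise nonnegative, because the off-diagonal entries of $\Lambda$ are nonpositive. So $\Pi_1\mathbf1$ is a positive multiple of $\mathbf1$, and $\Lambda\mathbf1=\eta_1\mathbf1$. But $(\Lambda\mathbf1)_j=a_{1j}$, which contradicts Assumption 3. ■

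**5) Averaging.** For $\theta\in\mathcal I$, the state space at $\iota(\pi)$ is the direct sum of the ranges of $D\iota$ and $D\mathcal R_0-I$. Define $G(\pi)$ by

$$\partial_\varepsilon\mathcal R_\varepsilon(\iota(\pi))\big|_{\varepsilon=0}-D\iota(\pi)G(\pi)\in\operatorname{range}(D\mathcal R_0-I).\tag{15}$$

*Lemma 2:* Suppose that $G(\pi^\circ)=0$ and that $DG(\pi^\circ)$ is Hurwitz. Then, for all small $\varepsilon>0$, $\mathcal R_\varepsilon$ has a fixed point near $\iota(\pi^\circ)$ at which its derivative has spectral radius less than one. The admissible range of $\varepsilon$ is uniform under small changes of the $H_i$.

*Proof:* Let the columns of $U(\pi)$ be a smooth basis of the range in (15), and write $\xi=\iota(\pi)+\varepsilon U(\pi)\psi$. In these coordinates, Taylor's formula gives

$$(\pi,\psi)\mapsto\big(\pi+\varepsilon G(\pi)+\varepsilon^2\phi_1,\ \ A(\pi)\psi+\phi_0(\pi)+\varepsilon\phi_2\big).$$

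Here the $\phi_i$ are smooth, and $A(\pi)$ has spectral radius less than one. The implicit function theorem, with parameters $\varepsilon$ and $H_i$, solves

$$G+\varepsilon\phi_1=0,\qquad(A-I)\psi+\phi_0+\varepsilon\phi_2=0.$$

At the resulting fixed point, the derivative is

$$\begin{bmatrix}I+\varepsilon DG+O(\varepsilon^2)&O(\varepsilon^2)\\O(1)&A+O(\varepsilon)\end{bmatrix}.$$

Choose norms and $\kappa>0$ such that $\|A\|\le1-\kappa$ and $\|I+\varepsilon DG\|\le1-\kappa\varepsilon$ for small $\varepsilon$, locally uniformly in the parameters. For small $\varepsilon$, the derivative is then a contraction in the norm $\|\pi\|+\varepsilon^{3/2}\|\psi\|$. ■

### B. Proof of Theorem 1

**1) Computation of $G$.** Fix a solution (13), and write $G=T\cdot(\dot c,\dot u,\dot\theta,\dot Z)$. A linear form that is invariant under $D\mathcal R_0$ vanishes on the range in (15). It therefore takes the same value on $D\iota\,G$ and on $\partial_\varepsilon\mathcal R_\varepsilon$. We use three kinds of such forms.

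*a) The quantities $S$ and $Z$.* Both are conserved at $\varepsilon=0$. Along (13), $\langle\sum_iR_i\rangle=bS-Hc-gH_1u$. Hence

$$\tfrac d{dt}(nc+gu)=b(nc+gu)-Hc-gH_1u,$$

which is (6c). In the same way,

$$\dot Z=(b-\gamma)Z+\gamma K(\gamma-\mathbf H)\langle X\rangle,\tag{16}$$

where $\langle X\rangle$ depends only on $(c,u,\theta)$.

*b) The form $u^Ts$, with $u$ frozen.* On a nearby trajectory, the two jumps of $s$ are unit vectors close to $-u$ and $u$. Their components along $u$ therefore cancel up to second order. Thus $u^Ts$ is invariant under $D\mathcal R_0$. Its derivative in $\varepsilon$ after one period is $b\int_0^Tu^Ts=bT\,u^Tc$.

At $\iota(\pi)$ we have $s=c+(1-\theta)u$. So $u^T\dot c-\dot\theta=b\,u^Tc$, which is (6a).

*c) Transverse forms.* Let $e\perp u$. Along (13), the $e$-components of $s$ and of all $X_i$ equal the same constant $e^Tc$. A shift of the reset times therefore affects these components only to second order. Their first variations $(\tilde X,\tilde s)$ obey the equations (9) at $\varepsilon=0$, with resets at the fixed times $T_+$ and $T$. The variation with respect to $\varepsilon$ has the additional forcing $(e^TR,\ b\,e^Ts)$.

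Consider

$$J=q\tilde X_1+\check y^T\tilde Y+(\check z-q)\tilde s.$$

Between resets, and without forcing,

$$\partial_\tau\tilde Y=-\Lambda(\tilde Y-\mathbf1\tilde s),\qquad\partial_\tau\tilde X_1=-\mathbf1^T\partial_\tau\tilde Y,$$
$$\partial_\tau\check y=\Lambda(\check y-\mathbf1q),\qquad\partial_\tau\check z=-\mathbf1^T\partial_\tau\check y.$$

Substitution gives $\partial_\tau J=0$. Just before a reset, $q=\check z$. Just after it, $\tilde s=\tilde X_1$. On both sides, then, $J=\check z\tilde X_1+\check y^T\tilde Y$. Hence $J$ at $\tau=0$ is invariant under $D\mathcal R_0$.

Since $\check z(0)=-\theta$ and $\check y(0)=y(T_+)$, the value of this form on $D\iota\,G/T$ is $e^T(g\dot c-N\dot u)$.

With forcing, $J$ increases over one period by

$$T\big\langle q\,e^TR_1+\check y^T(e^TR_j)_{j\ge2}+(\check z-q)\,b\,e^Ts\big\rangle.$$

Along (13), the blocks of $KX$ are parallel to $u$. Thus $e^TR_1$ is a constant minus $z\,e^TH_1u$, and $e^TR_j$ is a constant minus $y_j\,e^TH_ju$. The constants drop out because $q$ and $\check y$ have mean zero. The increase is therefore $Te^T(bgc-\Omega u)$. Equating the two values gives (6b).

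So $G/T$ is the vector field of (6) together with (16). System (6) does not involve $Z$, and $\gamma>b$. A Hurwitz equilibrium of (6) therefore gives a zero of $G$ with Hurwitz derivative, and Lemma 2 supplies $\alpha_0$ and $\delta_0$.

**2) Return to the algorithm.** Fix $\alpha\ge\alpha_0$ and the costs. By Lemma 2, there is a small closed ball $\mathcal B$ around the fixed point, in a suitable norm, that $\mathcal R_\varepsilon$ maps into a strictly smaller concentric ball.

Consider the additional terms (10) while $X$ stays in a fixed bounded set. By the $C^2$ assumption, $r$ tends to zero as $a_1\to0$, uniformly in $t\ge0$. By (4), the integral of $\|E_j\|$ over any $\tau$-interval of length $2T$ is at most a constant times $\delta$. So the integrals of both terms over such intervals tend to zero uniformly as $\delta\to0$.

Suppose that the state lies in $\mathcal B$ at an event of agent 1. By Grönwall's inequality, the actual solution stays close to the nominal one. The nominal error $\|X_1-s\|$ is below one before the nominal reset and crosses one transversally. The actual event time is therefore close to the nominal one, and the same argument applies to the following event. These estimates are uniform on $\mathcal B$.

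For small $\delta$, the state two events later thus lies in $\mathcal B$ again. The events of the other agents enter only through the bound (10).

Time $0$ is an event of agent 1, and $(x(0),v(0))\mapsto\xi$ is an affine bijection. The interior of $\mathcal B$ therefore defines an open set of initial states. By induction, $(X,Z)$ stays bounded from each of them, which gives (5). The inter-event times of agent 1 stay close to $T_\pm/\alpha$.

Finally, suppose that an agent $j\ge2$ broadcasts only finitely often. Its last broadcast value must be $\lim_{t\to\infty}x_j(t)=x^\circ$. Then (3) and (4) give $\limsup_{t\to\infty}\|X_j\|\le\delta$.

On the other hand, $y_j$ is nonconstant. Indeed, on the first phase, (12) expresses it as a nonzero constant plus decaying exponentials, so it is not identically zero, and its mean is zero. For $\alpha_0$ large and $\delta_0$, $\mathcal B$, and $\delta$ small, $X_j$ follows $c+y_ju$ closely in every period. This contradicts the preceding bound when $\delta$ is small. ■

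### C. Proof of Theorem 2

**1) Choice of basis and duty cycle.** Put $H=n\nabla^2f(x^\circ)$. Take an orthonormal basis $e_1,\dots,e_p$ in which $e_1,e_2$ span a plane generated by eigenvectors for $\mu_1,\mu_2$, and $He_l=h_le_l$ for $l\ge3$. Double subscripts below denote entries in this basis.

Choose $e_2$ not to be an eigenvector, so that $H_{12}\ne0$. Put

$$\Delta=H_{11}H_{22}-H_{12}^2=n^2\mu_1\mu_2.$$

If $\Delta<0$, choose $e_2$ such that, in addition, $H_{22}$ is negative and so close to zero that

$$\Delta/H_{22}>nb.\tag{17}$$

By Lemma 1, we may label the agents so that $\rho_2=\omega_2-\omega_3$ is not identically zero. Put

$$\rho_1=\omega_1-\omega_3,\qquad\Gamma=(H_{22}-nb)\rho_1+bg^2.$$

As $\theta\to0$, $\Gamma\to b$ and $\rho_2\to0$. So $\Gamma$ is not a constant multiple of $\rho_2$. By analyticity, there is $\theta^\circ\in\mathcal I\setminus\{1/2\}$ at which

$$\rho_2\ne0,\qquad\Gamma'-\Gamma\rho_2'/\rho_2\ne0.\tag{18}$$

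From now on, all coefficients are evaluated at $\theta^\circ$. In particular, $gg'\ne0$.

Set $H_1=B+b$, $H_3=H-H_1-H_2$, and $H_j=0$ for $j\ge4$. Then

$$\Omega=\rho_1(B+b)+\rho_2H_2+\omega_3H.\tag{19}$$

Since $\rho_2\ne0$, we may prescribe the symmetric matrices $B$ and $\Omega(\theta^\circ)$ freely and solve for $H_2$. We take both to be block diagonal, with one $2\times2$ block followed by scalar blocks.

**2) An equilibrium and its linearization.** For $\zeta\in\mathbb R$, prescribe

$$Be_1=\zeta(H-nb)e_2,\qquad\Omega_{21}=-g^2b\zeta.\tag{20}$$

Then $c=-g\zeta e_2$, $u=e_1$, $\theta=\theta^\circ$ is an equilibrium of (6), with $V=gb\zeta e_2$. The numbers $B_{ll}$ and $k_l=\Omega_{11}-\Omega_{ll}$, for $l\ge2$, remain free.

Let $\tilde c$, $\tilde u=\sum_{l\ge2}\varphi_le_l$, and $\tilde\theta$ be variations proportional to $e^{\lambda t}$, and put $\sigma=\lambda-b$. Linearizing (6) gives

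$$\begin{aligned}\lambda\tilde\theta&=\sigma\tilde c_1+gb\zeta\varphi_2,\\(N\lambda+k_2)\varphi_2&=g\sigma\tilde c_2+\varrho\,\tilde\theta,\qquad\varrho=gg'b\zeta+\Omega_{21}',\\(N\lambda+k_l)\varphi_l&=g\sigma\tilde c_l\qquad(l\ge3),\\0&=(n\sigma+H)\tilde c+(\lambda+B)(g'\tilde\theta e_1+g\tilde u).\end{aligned}\tag{21}$$

Differentiate (19), eliminate $H_2$, and use (20). This yields

$$\varrho+gg'b\zeta=\Big(\Gamma'-\Gamma\frac{\rho_2'}{\rho_2}\Big)\zeta+\Big(\omega_3'-\omega_3\frac{\rho_2'}{\rho_2}\Big)H_{12}.$$

By (18),

$$\ell(\zeta):=H_{12}(\varrho+gg'b\zeta)/g$$

is a nonconstant affine function of $\zeta$. It does not depend on the $k_l$ or the $B_{ll}$.

**3) The directions $l\ge3$.** Each such direction decouples in (21), with characteristic polynomial

$$(n\sigma+h_l)(N\lambda+k_l)+g^2\sigma(\lambda+B_{ll}).$$

Its leading coefficient is $nN+g^2>0$. Since $h_l\ne0$, the polynomials $n\sigma+h_l$ and $\sigma$ are linearly independent. So $k_l$ and $B_{ll}$ set the two lower coefficients arbitrarily, and we choose them to make the polynomial Hurwitz.

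**4) The remaining four eigenvalues.** Restrict all matrices to the span of $e_1,e_2$. The first two lines of (21) read $\sigma\tilde c=\mathsf A\,(g'\tilde\theta,\ g\varphi_2)^T$, where

$$\mathsf A=\begin{bmatrix}\lambda/g'&-b\zeta\\-\varrho/(gg')&(N\lambda+k_2)/g^2\end{bmatrix}.$$

Up to a nonzero constant, the characteristic polynomial is therefore

$$\chi(\lambda)=g'\det\big[(n\sigma+H)\mathsf A+\sigma(\lambda+B)\big].$$

It has degree four and leading coefficient $\nu(nN+g^2)/g^2>0$.

Put $k_2=g^2M$ and $B_{22}=(m-n)M$, with real parameters $M$ and $m\ne0$. Then $M$ enters only the second column of the determinant, through the term $M(H+m\sigma)e_2$. Hence $\chi=\chi_0+M\chi_1$, where

$$\chi_1=\det\Big[\lambda(\nu\sigma+H)e_1-\tfrac{\varrho}{g}(n\sigma+H)e_2+g'\zeta\sigma(H-nb)e_2,\ \ (H+m\sigma)e_2\Big].$$

A column operation replaces $He_2$ by $-m\sigma e_2$ in the first column. Using $m\sigma+nb=m\lambda+(n-m)b$, we obtain

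$$\chi_1=\lambda\,\chi_2(\lambda)+(n-m)\,\ell(\zeta)\,\sigma,\tag{22}$$
$$\chi_2=\nu m\sigma^2+(mH_{11}+\nu H_{22}+mg'H_{12}\zeta)\,\sigma+\Delta.$$

It suffices to make the cubic $\chi_1$ Hurwitz. Indeed, let $|M|\to\infty$ with $Mm>0$. Three roots of $\chi$ tend to those of $\chi_1$, and the fourth tends to $-\infty$ along the real axis.

Suppose that $\chi_2$ is a Hurwitz quadratic and that the last term of (22) vanishes. Then $\chi_1$ has two stable roots and a simple root at zero. A small change of parameters moves this root to

$$\frac{(n-m)\,\ell(\zeta)\,b}{\chi_2(0)}\,(1+o(1)).$$

So it is enough to find such a point near which $(n-m)\ell(\zeta)$ takes both signs.

*Case $\Delta<0$.* Choose $\zeta$ with $\ell(\zeta)=0$. At $m=0$,

$$\chi_2=\nu H_{22}\lambda+(\Delta-\nu bH_{22}).$$

Both coefficients are negative, by (17) and $\nu<n$. For small $m<0$, all three coefficients of $\chi_2$ are negative, so $\chi_2$ is Hurwitz. Since $\ell$ is nonconstant, varying $\zeta$ gives both signs.

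*Case $\Delta\ge n^2b^2$.* Take $m=n$. Then $\chi_2=\nu n\sigma^2+\kappa\sigma+\Delta$, where $\kappa$ is a nonconstant affine function of $\zeta$. As a polynomial in $\lambda$, this is Hurwitz exactly when

$$2\nu nb<\kappa<\nu nb+\Delta/b.$$

The interval is nonempty because $\Delta>\nu nb^2$. Choose $\zeta$ with $\kappa$ in this interval and $\ell(\zeta)\ne0$. Varying $m$ gives both signs.

In both cases, the equilibrium has a Hurwitz linearization. The costs (8) satisfy Assumption 2 and have Hessians $H_i$ at $x^\circ$. By Theorem 1, $x^\circ$ is a trap for all large $\alpha$.

**5) Admissibility of the gains.** The conditions in [3, Th. 1] are

$$3\beta+\kappa_1\le\alpha\le\kappa_2\beta,\qquad\beta>\max\{\kappa_1/(\kappa_2-3),\ \kappa_3\}.$$

There $\kappa_3$ may be any number above a constant determined by the graph and the Lipschitz constant of the gradients. As $\kappa_3\to\infty$, $\kappa_1$ stays bounded and $\kappa_2=\kappa_3-O(1)$.

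Take $\kappa_3=\sqrt\alpha$. Then $\beta=\sqrt\gamma\,\kappa_3$ and $\kappa_2\beta=\sqrt\gamma\,\alpha-O(\sqrt\alpha)$. Since $\gamma>1$, all the conditions hold for large $\alpha$. ■

### D. Proof of Proposition 1

Let $\mathbf H$ be as in Appendix A. Let $\mathbf e=\mathbf1\otimes e$, where $e$ is an eigenvector of $\nabla^2f(x^\circ)$ with negative eigenvalue. Then $L\mathbf e=0$ and $\mathbf e^T\mathbf H\mathbf e<0$.

1) A number $\lambda>0$ is an eigenvalue of the linearization if the symmetric matrix

$$\lambda+\mathbf H+(\alpha+\beta^2/\lambda)L$$

is singular. Its quadratic form is negative at $\mathbf e$ for small $\lambda$, and it is positive definite for large $\lambda$. So a positive eigenvalue exists.

If all $x_i\to x^\circ$, then $\dot v\to0$. Integrating (2) over $[t,t+1]$ then gives $\beta v_i\to-\nabla f_i(x^\circ)$, so the full state converges to the equilibrium. The time-one map is a $C^1$ diffeomorphism. By the center-stable manifold theorem [18, Th. III.7], every orbit converging to the equilibrium eventually lies in a fixed $C^1$ disk of positive codimension. The countably many preimages of this disk form a null set.

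2) Let the period be $h$. For $k=0,1$, put

$$\Phi_k=\int_0^ht^ke^{-\mathbf H(h-t)}\,dt\succ0.$$

For $\lambda>1$, let

$$D(\lambda)=\Big(\alpha+\frac{h\beta^2}{\lambda-1}\Big)\Phi_0+\beta^2\Phi_1.$$

Integrate the linearized equations over one period and eliminate $v$. This shows that $\lambda$ is an eigenvalue if

$$D(\lambda)^{-1}(\lambda-e^{-\mathbf Hh})+L$$

is singular. This matrix is symmetric, and it is positive definite for large $\lambda$. Since $I-e^{-\mathbf Hh}=\Phi_0\mathbf H$, its first term equals $(\lambda-1)(\mathbf H+o(1))/(h\beta^2)$ as $\lambda\downarrow1$. Its quadratic form is then negative at $\mathbf e$. Hence it is singular for some $\lambda>1$. ■
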